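# Almost full cooperation and a golden-ratio threshold for noiseless win-stay-lose-shift with dynamic aspirations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping up with the neighbors can make almost everyone cooperate. We study the win-stay-lose-shift rule of Amaral, Wardil, Perc and da Silva, in which a player tends to switch strategy when she earns less than her average neighbor. In simulations of the prisoner's dilemma, this rule supports a cooperating minority whose size barely depends on the network. We prove that at zero noise the network can decide the outcome completely. With accumulated payoffs, and mutual defection paying zero, one sequence of networks works for every prisoner's dilemma: from every initial state, the fraction of cooperators eventually stays above a level that tends to one along the sequence. With degree-normalized payoffs there is an all-or-nothing threshold. In the donation game, suitable networks lock in any cooperation level below one if $b/c>(1+\sqrt5)/2$. Otherwise, on every network, a population started from universal defection returns to it infinitely often. We find the corresponding threshold for all prisoner's dilemmas with $R=1$, $P=0$ and $1-2T<S<0$. The lower bounds also hold for the stationary state in the limit of vanishing noise. The networks are large and heterogeneous, and we do not bound the convergence time.

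## I. Introduction

In the prisoner's dilemma, two cooperators each receive $R$ and two defectors each receive $P$. A defector who meets a cooperator receives $T$ and leaves her with $S$. Since $T>R>P>S$, defection is individually better and collectively worse. When players copy successful neighbors, the network can rescue cooperation [1,2], and under weak selection its effect is known exactly [3]. For strongly rational imitators, Svoboda and Chatterjee constructed networks that promote cooperation even at large temptation [4].

Innovative rules, under which a player can adopt a strategy that nobody around her uses, appear to behave differently. Simulations find little or no network reciprocity for several such rules [5,6]. For fixed aspirations and weak selection this is a theorem: if aspirations do not depend on the strategy played, the condition for one strategy to prevail is the same on every network, and it favors defection in the prisoner's dilemma [7,8].

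Amaral, Wardil, Perc and da Silva [9] proposed a win-stay-lose-shift (WSLS) rule with no external aspiration parameter. Each player aspires to the current mean payoff of her neighbors. They found that a minority of cooperators persists at high temptation, that cooperation spreads through second neighbors, and that square lattices and scale-free networks give almost the same result. This raises a basic question. Is social comparison limited to maintaining a fluctuating minority, or can a network turn it into lasting, nearly universal cooperation? If it can, for which games?

The closest results that we know do not answer this. Aspirations tied to a population-wide average can produce cooperation [10–12], but there the reference group differs from the group of co-players. The Pavlov process on graphs [13,14] has a fixed aspiration and updates both ends of an edge together. Xiong *et al.* [15] include neighbor comparisons in a death–birth process, with an analytical theory for weak selection. Foster, Knight and Krapohl [16] prove a cooperation ceiling of one half for a different class of comparison rules, in games where every defector outearns every cooperator.

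Here we answer the question for the rule of Ref. [9] at vanishing noise. For accumulated payoffs, almost full cooperation is attainable in every prisoner's dilemma, on networks that do not depend on the game. For normalized payoffs we find the exact threshold in a range that includes all donation games. As in Ref. [4], the networks are designed for the purpose, but their mechanism comes from the second-neighbor effect of Ref. [9]. Section II defines the model, Sec. III states and proves the results, and Sec. IV discusses what remains open.

## II. Mathematical model

A network is a finite connected simple graph with at least two vertices. Each player either cooperates (C) or defects (D). As in Ref. [9], we set $R=1$ and $P=0$. Throughout,
$$T>1,\qquad S=-\sigma\le 0 .$$
The case $\sigma=0$ is the weak prisoner's dilemma.

Let player $i$ have $d_i$ neighbors, of whom $n_i$ cooperate. Her *accumulated* payoff is
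$$u_i=\begin{cases}Tn_i&\text{if she defects},\\ n_i-\sigma(d_i-n_i)&\text{if she cooperates}.\end{cases}$$
Her *normalized* payoff is this quantity divided by $d_i$. Reference [9] uses both conventions. In either one, a defector never earns a negative payoff.

### A. WSLS with dynamic aspiration

At each step a uniformly chosen player $i$ switches strategy with probability
$$\pi_i=\frac1{1+e^{-(\bar u_i-u_i)/k}},\tag{1}$$
where $\bar u_i$ is the mean payoff of her neighbors. Let $\rho$ be the fraction of cooperators. For noise $k>0$ there is a unique stationary distribution, and $\langle\cdot\rangle_k$ denotes its mean.

At $k=0$ we use the limit of Eq. (1). Define the *surplus*
$$g_i=\sum_{\ell\sim i}(u_i-u_\ell).$$
Player $i$ is *content* if $g_i>0$, and then she does not switch. Otherwise she is *restless*, and switches with probability $1$, or $1/2$ if $g_i=0$. A *move* is a switch by a restless player. Every finite sequence of moves has positive probability.

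**Definition.** A network *locks in level* $\theta$ if, at $k=0$ and from every initial state, almost surely $\rho\ge\theta$ at all sufficiently late times.

Equivalently, every recurrent state of the $k=0$ chain has $\rho\ge\theta$. Lock-in implies
$$\liminf_{k\to0}\,\langle\rho\rangle_k\ge\theta .\tag{2}$$
Indeed, the transition matrices converge as $k\to0$. Every limit point of the stationary distributions is therefore stationary at $k=0$, and so is supported on recurrent states.

### B. Baselines for comparison

The rule is biased against cooperation. Changing player $i$ from D to C does not raise her payoff, and it raises the payoff of each neighbor. In any given environment, she is thus more likely to abandon cooperation than to adopt it.

At large noise this bias wins on every network. Let $x_i=1$ if $i$ cooperates and $x_i=0$ otherwise. Stationarity gives $\langle(2x_i-1)\pi_i\rangle_k=0$. As $k\to\infty$ the stationary distribution becomes uniform, and expanding Eq. (1) gives
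$$2k\,\langle 2x_i-1\rangle_k\longrightarrow-\mathbb E_{\rm unif}\big[(2x_i-1)(\bar u_i-u_i)\big]<0 .$$
Hence $\langle\rho\rangle_k<1/2$ for large $k$.

At zero noise the bias wins on the complete graph. In every mixed state the defectors are content and the cooperators are restless, and in the two uniform states everyone is restless. Recurrent states therefore contain at most one cooperator.

## III. Results and discussion

Other networks reach the opposite extreme.

**Theorem 1 (accumulated payoffs).** *There is a sequence of networks $G_N$ such that, for every $T>1$ and $\sigma\ge0$, and every $N\ge N_0(T,\sigma)$, the network $G_N$ locks in level $1-2/N$.*

**Theorem 2 (normalized payoffs).** *Let $T>1$ and $\sigma>0$.*

*(a) If $\sigma(T-1)\ge T$, then on every network the $k=0$ process started from universal defection almost surely returns to it infinitely often. In particular, no network locks in a positive level.*

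*(b) If $\sigma(T-1)<T$ and $\sigma<2T-1$, then for every $\varepsilon\in(0,1)$ some network locks in level $1-\varepsilon$.*

The side condition $\sigma<2T-1$ holds whenever $T+S\ge0$. Part (b) covers $-1\le S<0$ at any temptation, and hence every strict prisoner's dilemma in the phase diagram of Ref. [9].

In the donation game, a cooperator pays $c>0$ to give her co-player $b>c$. Dividing payoffs by $b-c$ gives $T=b/(b-c)$ and $\sigma=T-1$. The side condition holds, and $\sigma(T-1)<T$ becomes $c^2<b(b-c)$.

**Corollary.** *In the donation game with normalized payoffs, every level below one is locked in by some network if*
$$\frac bc>\frac{1+\sqrt5}{2}.$$
*Otherwise no network locks in any positive level.*

### A. Settled states

Call a state *settled* if all its cooperators are content. From any state we can reach a settled one by letting restless cooperators switch, one at a time. Put
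$$q=\frac{\sigma}{1+\sigma}.$$
The next two lemmas hold for both payoff conventions.

**Lemma 1.** *In a settled state every cooperator has positive payoff. Equivalently, a fraction greater than $q$ of her neighbors cooperate.*

*Proof.* A poorest cooperator is content, so she has a strictly poorer neighbor. That neighbor is a defector and earns at least $0$. ∎

The cooperators of a settled state thus form a cohesive set in the sense of Morris [17], and no payoff in such a state is negative.

**Lemma 2.** *Let $\mathcal A$ be a set of states that no move leaves, with $\rho\ge\theta$ on $\mathcal A$. If $\mathcal A$ can be reached from every settled state with $\rho<\theta$, then the network locks in level $\theta$.*

*Proof.* From a state with $\rho<\theta$ we can reach a settled state without increasing $\rho$, and from there we can reach $\mathcal A$. No return is then possible, so the original state is transient. ∎

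### B. Accumulated payoffs

The network for Theorem 1 consists mostly of *villages*, watched by a few *sentinels*. A sentinel who exploits cooperating villagers is content to defect. When many villages fail, their sentinels can switch to cooperation. This enriches a common *core*, and the rich core makes the villagers restless. If they all come to cooperate and the sentinels then switch back, the alarm can never start again.

To be precise, set
$$L=N^6,\quad a=N^7,\quad K=a(a+1),\quad J=N^{12},\quad M=N^{16}.$$
The network $G_N$ has the following players and edges.

* There are $M$ villages. Each is a clique of $K$ players, arranged in $a$ rows and $a+1$ columns.
* Each row has its own sentinel, joined to the $a+1$ villagers of that row.
* Each column has its own $L$ core players, joined to the $a$ villagers of that column.
* The set $Q$ of all core players is a clique, and it is completely joined to the set $W$ of all sentinels.

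Thus $|W|=N^{23}$ and $|Q|\sim N^{29}$. Non-villagers make up a fraction at most $1/N+O(N^{-7})$ of the population. A villager has degree $K+L$, so her payoff is always $O(K)$ in absolute value.

In this subsection $N$ is large, and implied constants depend only on $T$ and $\sigma$. We write $j$ and $w$ for the numbers of cooperators in $Q$ and $W$, and put $s=j+w$.

**Step 1: a cooperative set that no move leaves.** Let $\mathcal A$ consist of the states in which all villagers cooperate, $w=0$ and $j\le J$. On $\mathcal A$ we have $\rho\ge1-2/N$.

In such a state a sentinel earns $T(a+1+j)$, a core defector earns $T(a+j)$, and a core cooperator earns at most $a+j$. A villager $v$ with $e_v$ cooperating core neighbors earns $u_0+(1+\sigma)e_v$, where
$$u_0=K-1-\sigma(L+1),\qquad \sum_ve_v\le aJ .$$
The surplus of a villager is therefore at least
$$(L+1)\big[u_0-T(a+1+J)\big]-(1+\sigma)aJ=(1-o(1))N^{20}>0 .$$
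The surplus of a sentinel is at least $T|Q|-O(aK)>0$. When $j=J$, the surplus of a core defector is at least
$$(T-1)J^2-T|W|-O(aK)=(T-1)N^{24}-O(N^{23})>0 .$$
Hence no move leaves $\mathcal A$.

**Step 2: settled states.** We claim that every settled state has $s=O(a)$.

Suppose first that $j=0$. A cooperating sentinel earns at most $a+1$, and every core player earns at least $Tw$. The sentinel's surplus is at most $|Q|(a+1-Tw)+(a+1)^2$. Since it is positive, $w=O(a)$.

Now suppose that $j\ge1$ and, for a contradiction, that $s>2a/(T-1)$. Let $z$ be a poorest core cooperator. Then $u_z\le s+a$, while every core defector earns at least $Ts\ge u_z+(T-1)s/2$. Core cooperators contribute at most $0$ to $g_z$. Each of the $|W|+a$ neighbors of $z$ outside the core contributes at most $u_z=O(s)$. Since $g_z>0$, we obtain $|Q|-j=O(|W|)$.

Let $r$ be the number of defectors in $Q\cup W$. Each of them earns at least $Tj\ge u_z+(T-1)|Q|/2$. A cooperating sentinel earns at least $u_z-O(|W|)$, because she receives from the core at least what $z$ does. Villagers contribute at most $O(a|Q|)$ to $g_z$. Using $g_z>0$ again,
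$$r=O\big(|W|^2/|Q|+a\big)=o(|W|).$$
So some sentinel cooperates, and she earns at most $|Q|+a+1$. Every core player has at most $r+a$ defecting neighbors, and so earns at least $|Q|+(1-o(1))|W|$. The surplus of that sentinel is at most
$$-(1-o(1))|Q||W|+O(a|Q|)<0 .$$
This contradiction proves the claim.

If $\sigma>0$, it follows that $j=0$, because a core cooperator would have negative payoff.

By the claim, all but $O(a)$ villages have only defectors as outside neighbors. Suppose that such a village contains $\nu\ge1$ cooperators. They all earn the same amount, at most $\nu$, and its defectors earn $T\nu$. A cooperator's surplus is at most
$$(L+1)\nu-(K-\nu)(T-1)\nu ,$$
so $K-\nu=O(L)$.

Call a village *dead* if all its members and all their neighbors defect. Defectors outside dead villages make up a fraction at most
$$1/N+O(N^{-7})+O(a/M)+O(L/K)$$
of the population. A settled state with $\rho<1-2/N$ therefore has at least $M/(2N)=N^{15}/2$ dead villages.

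**Step 3: reaching $\mathcal A$.** Start from such a state and make the following moves.

(i) In each dead village, let one villager switch to C. She is restless because she earns $0$ and all her neighbors defect. Now at least $LN^{15}/2=N^{21}/2$ core defectors earn $T(j+1)$ or more. The other core defectors earn at least $Tj$. Core cooperators exist only if $\sigma=0$, in which case no payoff is ever negative.

The sentinel of an untouched row of one of these villages earns $Tj$. Her surplus is at most
$$-TN^{21}/2+(j+a+1)Tj=-TN^{21}/2+O(N^{14})<0 .$$
This bound remains valid as other sentinels switch to C. Let all these sentinels switch, so that $w\ge N^{21}$.

(ii) If there are core cooperators, then $\sigma=0$. Each earns at most $s+a=(1+o(1))s$. Her $|Q|-O(a)$ defecting core neighbors earn at least $Ts$, and her $O(|W|)$ other neighbors earn at least $0$. She is therefore restless. Let all core cooperators switch to D.

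(iii) While the core defects and $w\ge N^{21}$, every sentinel is restless, whatever her strategy. Her surplus is at most
$$|Q|\,T(a+1-w)+O(aK)<0 .$$
Given a village, we can thus make its own $a$ sentinels defect and all other sentinels cooperate. Every defector in that village then has surplus at most
$$O(K^2)-LT(|W|-a)=O(N^{28})-(1-o(1))TN^{29}<0 .$$
Let these defectors switch one after another. Repeat this for every village.

(iv) Now all villagers cooperate. A cooperating sentinel earns at most $a+1$. Her core neighbors earn $T(a+w)>a+1$, and her villager neighbors earn at least $u_0>a+1$. So all sentinels can switch to D in turn.

The resulting state lies in $\mathcal A$, and Lemma 2 proves Theorem 1. ∎

### C. Normalized payoffs: the obstruction

Normalized payoffs limit how rich a neighbor can be. Consider a defector whose fraction of cooperating neighbors is $p$. She earns $Tp$, her cooperating neighbors earn at most $1$, and her other neighbors earn at most $T$. She can be restless only if $Tp\le p+(1-p)T$, that is,
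$$p\le p^*:=\frac{T}{2T-1}.\tag{3}$$
Becoming a cooperator thus requires $p\le p^*$, while remaining one in a settled state requires $p>q$. The threshold comes from comparing the two:
$$q<p^*\iff\sigma(T-1)<T .$$

*Proof of Theorem 2(a).* Take any state reachable from universal defection, and continue from it to a settled state $y$. Suppose that $y$ has cooperators. Among them, choose the one whose last switch, along the whole sequence of moves, occurred latest.

Just before that switch, all other cooperators of $y$ were already cooperating. By Lemma 1, her fraction of cooperating neighbors then exceeded $q\ge p^*$, contradicting Eq. (3). So $y$ is universal defection. This state can be reached from every state that it leads to, and hence it is recurrent. ∎

On regular networks the two payoff conventions give the same $k=0$ process. Unequal degrees are therefore necessary for Theorem 1.

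### D. Normalized payoffs: attaining the threshold

To approach equality in Eq. (3), all neighbors of the switching player must have almost entirely cooperative neighborhoods. We arrange this with bipartite villages. Each side has its own outside *partners*, who can temporarily become either cooperators or rich defectors.

Assume the hypotheses of Theorem 2(b). Choose a rational $p\in(q,1)$ so close to $q$ that
$$\eta:=T-(2T-1)(2p-q)>0,\qquad (1+\sigma)p\le2T-1,\qquad \frac qp\ge1-\frac\varepsilon3 .\tag{4}$$
This is possible because $q<p^*$ and $(1+\sigma)q=\sigma<2T-1$. Put
$$\lambda=\lceil1/q\rceil,\qquad\gamma=\frac{T\varepsilon}{3(\lambda+2)},\qquad u^*=(1+\sigma)(p-q)>0 .$$
Take an integer $d$, large in terms of these constants, such that $K=pd$ is an integer. Let $L=d-K-1$. Then choose integers in the following order:
$$\begin{aligned}
&m\ge4L\max(1,T/\sigma),\\
&Y'\ge(T+\sigma)mK/\gamma, && J=2(mK+Y'),\\
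&E\ge dJ\ \text{ with }\ m\lambda\mid E,\\
&Y\ge2(T+\sigma)E/\gamma, && \Delta=Y+E,\\
&X>\frac{2(\Delta+1)}{(T-1)q}, && h\ge\frac{\Delta+X}{q}.
\end{aligned}$$
Finally, let $M$ be a large multiple of $mE$. In this subsection, "bounded" and $o(1)$ refer to $M\to\infty$ with everything else fixed.

The network has the following players and edges.

* There are $M$ *villages*, each a complete bipartite graph with two sides of size $K$. A villager's neighbors on the other side are her *friends*.
* Each village has one *sentinel*, joined to its $2K$ members.
* The villages are grouped into districts of $m$. Each district has two blocks of $L$ *partners*. One block is completely joined to the first side of each of its villages, and the other block to the second side.
* The *core* is a clique of $\lambda M$ players, divided into classes of size $E$. Each block is completely joined to one class. Classes are assigned cyclically, so that each serves $2E/(m\lambda)$ blocks and the two blocks of a district use different classes.
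* There are $Y$ *leaders*, each joined to the whole core and to all sentinels. Of these, $Y'$ are also joined to all partners.
* There are $X$ *guards*, each joined to the whole core. Each guard also carries $h$ pendant paths, each made of two new vertices.

The leaders transmit the sentinels' alarm. The guards prevent the core from settling into cooperation.

A villager has degree $d$, and a partner has degree $E+J/2$. All core players have the same degree, and each has at most $\min(1,\sigma/T)\,E/2$ partner neighbors. There are at most $M/2$ partners, and hence at most $(\lambda+2)M$ non-villagers. For large $d$, non-villagers make up a fraction at most $\varepsilon/3$ of the population.

We will use the fact that $g_i$ equals the accumulated payoff of $i$ minus the sum of her neighbors' normalized payoffs.

**Step 1: a cooperative set that no move leaves.** Let $\mathcal A$ consist of the states in which all villagers cooperate, all sentinels and partners defect, and at most $J$ core players cooperate. The remaining strategies are arbitrary. On $\mathcal A$ we have $\rho\ge1-\varepsilon$.

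In such a state, each core player, leader and guard has boundedly many cooperating neighbors. She earns $o(1)$ as a defector and $-\sigma+o(1)$ as a cooperator. Villagers earn $u^*\le1$. A sentinel therefore has surplus at least $2K(T-1)-o(1)>0$, and a partner has surplus at least $mK(T-1)-o(1)>0$.

A partner has at most $3J/2$ cooperating neighbors, so she earns at most $3TJ/(2E)\le3T/(2d)$. A villager's surplus is thus at least
$$L\Big(u^*-\frac{3T}{2d}\Big)-T,$$
which is positive for large $d$.

Suppose that exactly $J$ core players cooperate. All core defectors earn the same amount, and each has surplus at least
$$\sigma J-\frac{\sigma E}{2T}\cdot\frac{3TJ}{2E}-o(1)=\frac{\sigma J}4-o(1)>0 .$$
Hence no move leaves $\mathcal A$.

**Step 2: settled states.** We show that only villagers cooperate in a settled state.

Consider a pendant path with middle vertex $v$ and leaf $v'$. If $v$ cooperates, then $v'$ earns at least $1$, so $\bar u_v\ge1/2$. If $v$ also has a defecting neighbor, she earns at most $1/2$ and is restless. If she has none, then $v$ and $v'$ are cooperators who both earn $1$, and $v'$ is restless. So $v$ defects, and by Lemma 1 so does $v'$.

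Suppose that a fraction $f>0$ of the core cooperates. Lemma 1 gives $f\ge q-o(1)$. Core players and guards earn $Tf+o(1)$ as defectors and $(1+\sigma)f-\sigma+o(1)$ as cooperators. Let $z$ be a poorest core cooperator, and let $r$ count the defectors among core players and guards. The contributions to $g_z$ are bounded as follows.

* Each of these $r$ defectors contributes at most $-(T-1)q/2$.
* Core cooperators contribute at most $0$, and cooperating guards contribute $o(1)$ in total.
* Leaders and partners contribute at most $\Delta$ in total.

Since $g_z>0$, we get $r\le2(\Delta+1)/[(T-1)q]<X$. So some guard cooperates. Every core player has at most $\Delta+X$ defecting neighbors, and therefore earns at least $1-(1+\sigma)(\Delta+X)/(\lambda M)$. The cooperating guard has accumulated payoff at most $\lambda M-\sigma h$. Her surplus is at most
$$(1+\sigma)(\Delta+X)-\sigma h\le0,$$
a contradiction. The whole core therefore defects.

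We now apply Lemma 1 four times. Guards have no cooperating neighbors, so they defect. A partner's fraction of cooperating neighbors is at most $J/(2E)\le1/d\le q$, so partners defect. For a leader this fraction is then at most $1/(\lambda+1)<q$, so leaders defect. For a sentinel it is then at most $2K/Y\le1/d\le q$, so sentinels defect.

By Lemma 1 again, a village with a cooperator has more than $qd$ cooperators on the opposite side, and hence on both sides. So every village is either *dead*, with no cooperators, or has fewer than $(p-q)d$ defectors on each side. By Eq. (4), defectors make up at most $\varepsilon/3$ of a village of the second kind. A settled state with $\rho<1-\varepsilon$ thus has at least $\varepsilon M/3$ dead villages.

**Step 3: controlling the partners.** Start from such a state. The sentinel of a dead village earns $0$ and has only defecting neighbors, so she is restless. Let all these sentinels switch to C, and keep them there until the end of Step 4. The leaders will not move, and each of them now earns at least $\gamma$.

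Cooperators earn at least $-\sigma$ and defectors at least $0$. A player with at most $n$ cooperating neighbors and with $y$ leader neighbors therefore has surplus
$$g\le(T+\sigma)n-\gamma y,\tag{5}$$
whatever her own strategy.

As long as at most $E$ core players cooperate, Eq. (5) with $n=2E$ and $y=Y$ shows that every core player is restless. With $n=mK$ and $y=Y'$, it shows that a partner is restless whenever her class defects.

Fix a village and one of its sides. Starting with all partners and core players defecting, we can switch to C the block attached to the opposite side, and then the class of the block attached to the chosen side. Call the chosen side *primed* when this has been done. The same moves can be made in reverse. Both operations are possible regardless of the villagers' strategies.

**Step 4: converting the villages.** Let $v$ be a defector on a primed side. Let that side contain $\beta d$ defectors, including $v$, and let the opposite side contain $\alpha d$. Up to errors $O(1/d)$, with constants depending only on $T$ and $\sigma$, the payoffs are as follows.

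| Player | Share of $v$'s neighbors | Payoff |
|---|---|---|
| $v$ | | $T(p-\alpha)$ |
| cooperating friend | $p-\alpha$ | $1-(1+\sigma)\beta$ |
| defecting friend | $\alpha$ | $T(1-\beta)$ |
| partner | $1-p$ | $T$ |

The last row uses $E\ge dJ$, and the sentinel is absorbed in the error. Consequently,
$$\bar u_v-u_v=T-(2T-1)(p-\alpha)-\beta\big[(1+\sigma)(p-\alpha)+T\alpha\big]+O(1/d).$$
The bracket is affine in $\alpha\in[0,p]$. Its endpoint values, $(1+\sigma)p$ and $Tp$, are both at most $2T-1$. If $\beta-\alpha\le p-q$, it follows that
$$\bar u_v-u_v\ge T-(2T-1)(p+\beta-\alpha)-O(1/d)\ge\eta-O(1/d)>0 ,$$
so $v$ is restless.

By Step 2, every village initially satisfies $|\beta-\alpha|\le p-q$. Choose a side with at least as many defectors as the other. Prime it, switch one of its defectors to C, and undo the priming. Since $1/d\le p-q$, the inequality $|\beta-\alpha|\le p-q$ is preserved. Repeating this converts every village completely, and leaves all partners and core players defecting.

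A cooperating sentinel now has a fraction at most $q$ of cooperating neighbors, so she earns at most $0$. Her villager neighbors earn at least $u^*$, and the leaders earn at least $0$. She is restless, so all sentinels can switch back to D.

The resulting state lies in $\mathcal A$, and Lemma 2 proves Theorem 2(b). ∎

## IV. Conclusions

The weak dependence on topology observed in Ref. [9] is not a general property of the rule. At zero noise and with accumulated payoffs, the same prisoner's dilemma ends with at most one cooperator on the complete graph and with almost full cooperation on $G_N$. With normalized payoffs, lasting cooperation in the donation game is attainable exactly above the golden ratio. By Eq. (2), the lower bounds persist in the stationary state as the noise vanishes. First-order weak-selection theory cannot detect them, since cooperators are a minority on any fixed network at large noise.

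The mechanism works like a ratchet. No player prefers to cooperate, and nobody copies a cooperator. Widespread defection allows a small group to raise the aspirations of everyone else, while widespread cooperation keeps that group content. Random switching can therefore carry the population into a cooperative set of states, but cannot carry it out again.

Several questions remain open. Our networks are very large, we give no useful bound on the waiting time, and the tolerable noise depends on the network. We do not know whether accumulated payoffs allow almost full cooperation at every fixed $k$, or how much cooperation regular networks can lock in. Theorem 2 does not treat $\sigma=0$. It also leaves open the region $2T-1\le\sigma<T/(T-1)$, where necessarily $S<-1$ and $T<1+1/\sqrt2$. Finally, Theorem 2(a) excludes permanent cooperation but does not bound its time average.
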